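\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf The Sample Complexity of\\ Nuclear Norm System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hankel nuclear norm regularization is the standard convex method for identifying a low-order linear system. Its order-optimal guarantees use specially shaped inputs and restart the system after every output. We determine its sample complexity under white-noise inputs, for any number of rollouts with any number $L$ of consecutive outputs each.

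The answer is not the system order. For stable systems with $p$ inputs and prescribed poles, it is $pD_L$ up to logarithmic factors. Here $D_L$ is the largest root-mean-square group delay of the poles over a frequency band of width $2\pi/L$. For $L=1$ our bounds match up to constants, and the worst case for order $R$ and Hankel size $n$ is $\Theta(p\sqrt{nR})$. For a single rollout, no input design helps: whatever the input, some system of order at most four is missed until the number of outputs is nearly linear in $n$.

We also bound the estimation error under output and process noise, and show that regularization improves on least squares for slowly decaying systems. Finally, we show that a multiscale Hankel nuclear norm makes input shaping unnecessary. For scalar systems, the number of white-noise rollouts it needs is, up to logarithms, the local number of poles in a frequency band.
\end{abstract}

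\section{Introduction}
A system of low order can have a very long impulse response. One would like the cost of identifying it to depend on the order and not on that length. Consider a system of order $R\ge1$ with $p$ inputs, $m$ outputs and minimal realization
\[
 s_{t+1}=\sA s_t+\sB u_t,\qquad y_t=\sC s_t+\text{noise}.
\]
Its poles $\mu_1,\dots,\mu_R$ are the eigenvalues of $\sA$, counted with multiplicity. It is \emph{stable} if all $|\mu_i|<1$. We estimate $h=(h_1,\dots,h_{2n-1})$, where $h_k=\sC\sA^{k-1}\sB\in\R^{m\times p}$. The block Hankel matrix
\[
 \cH(h)=[h_{i+j-1}]_{i,j=1}^n
\]
has rank at most $R$, which motivates penalizing its nuclear norm \cite{FHB,LV}.

Sun, Oymak and Fazel \cite{SOF}, building on \cite{CQXY}, proved that about $pR\log^2n$ outputs then suffice. Their theorem needs a particular experiment. The input variance must follow a prescribed profile in time, and the system must be restarted after each recorded output. They also showed that with white inputs one first-order system needs at least of order $n^{1/3}$ outputs. Nevertheless, their experiments on a single trajectory with unshaped inputs favor regularization over least squares. They left open the sample complexity with white inputs, the single-trajectory case, and process noise. We address all three.

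\medskip\noindent\textbf{Algorithms.} Let $U$ be the linear map from an impulse response to the $T$ recorded outputs. We study the regularized estimator and its noiseless limit:
\begin{align}
 &\min_{h'}\ \frac1{2T}\|Uh'-y\|_2^2+\lambda\|\cH(h')\|_*,\tag{HNN}\label{eq:hnn}\\
 &\min_{h'}\ \|\cH(h')\|_*\quad\text{subject to}\quad Uh'=Uh.\tag{HNN$_0$}\label{eq:hnn0}
\end{align}

\noindent\textbf{Performance criteria.}
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{Sample complexity.} We say that \eqref{eq:hnn0} \emph{recovers} $h$ if $h$ is its unique minimizer. It \emph{misses} $h\ne0$ if its optimal value is at most $\frac12\|\cH(h)\|_*$. In that case every minimizer has relative error at least $1/2$ in Hankel nuclear norm. We locate the value of $T$ that separates the two outcomes.
\item \textbf{Impulse response error.} With noise, we bound the Euclidean distance $\|\hat h-h\|_2$.
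\end{itemize}

\section{Contributions}
\noindent$\bullet$ \textbf{Sample complexity with white inputs} (Sec.~\ref{s:white}). For $N$ rollouts with $L$ outputs each, and for every stable set of poles, the threshold for $T=NL$ is $pD_L$ up to logarithms. The quantity $D_L$ is an explicit function of the poles, defined in \eqref{eq:D}. The upper bound holds for all MIMO systems simultaneously, with no assumption on pole separation or Hankel singular values. For $L=1$ no logarithms appear. In particular, the example of \cite{SOF} needs $\Theta(\sqrt n)$ outputs.

\noindent$\bullet$ \textbf{Limits of input design} (Sec.~\ref{s:any}). We prove a deterministic lower bound for arbitrary inputs. It shows that the guarantee for shaped inputs has no uniform analogue for a single rollout.

\noindent$\bullet$ \textbf{Estimation error} (Sec.~\ref{s:noise}). Up to logarithms, the squared error of \eqref{eq:hnn} is at most $\sigma^2pD_1/T$, also for a single rollout with process noise. For one pole with time constant $t_0$, this replaces the factor $t_0$ of least squares by $\sqrt{t_0}$.

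\noindent$\bullet$ \textbf{A regularizer that needs no input shaping} (Sec.~\ref{s:multi}). A weighted sum of $O(\log n)$ Hankel nuclear norms recovers every system of order $R$ from about $pR$ white-noise rollouts. For scalar systems it exploits long rollouts at a near-optimal rate.

\subsection{Prior Art}
The closest results are those of \cite{CQXY,SOF} described above. For a single trajectory, least squares is analyzed in \cite{OO,SRD}, and Hankel-penalized least squares by Djehiche and Mazhar \cite{DM}. Lee \cite{Lee} reaches a squared error of about $R/T$ by truncating Hankel matrices of dyadic sizes. These works need at least as many outputs as estimated Markov parameters, so the regression is overdetermined. Our results include the underdetermined regime. Dai and Pelckmans \cite{DP} study the different problem of completing an observed impulse response. They prove that the nuclear norm succeeds for one stable pole, and observe that it can fail for two.

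Several of our tools have a history. The link between the Hankel nuclear norm and a Besov norm is due to Peller \cite{Pel}, and related atomic norms are used for identification in \cite{SBTR}. Our Lemma~\ref{l:fourier} is an elementary finite form of this link. Cai and Xu \cite{CX} found a square-root law for total variation minimization, and our Gaussian width calculation for $L=1$ parallels theirs. The function $\tau$ in \eqref{eq:D} is familiar from asymptotic variance formulas \cite{NH}. Partitions of the circle adapted to an inner function are standard in the theory of model spaces \cite{Bar}. We pass from sparse to compressible vectors by Maurey's sampling argument, as in \cite{Oli}. The dyadic windows in Sec.~\ref{s:multi} are suggested by \cite{Lee,Ost}.

Section~\ref{s:setup} gives the setup, and Sections~\ref{s:main}--\ref{s:multi} state the results. The proofs are in the appendices.

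\section{Problem Setup}\label{s:setup}
We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The letters $C,c$ denote positive absolute constants, which $\lesssim$ and $\asymp$ suppress. The Hankel size $n$ is chosen by the user, and we take it to be a power of two.

\medskip\noindent\textbf{Data acquisition.} We run $N$ rollouts and record $L$ consecutive outputs in each:
\begin{equation}\label{eq:U}
 (Uh)^{(i)}_t=\sum_k h_ku^{(i)}_{t-k},\qquad 1\le i\le N,\quad 1\le t\le L,\qquad T=NL.
\end{equation}
The multi-rollout model of \cite{SOF} is $L=1$, and its single-rollout model is $N=1$. As there, Markov parameters beyond lag $2n-1$ count as a disturbance. They are absent from the exact recovery statements and are included in Sec.~\ref{s:noise}. The inputs are \emph{white} if the vectors $u_t^{(i)}$ are independent standard Gaussians. We put
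\[
 \kappa=\log(8npT),
\]
and ``with high probability'' means with probability at least $1-e^{-\kappa}$.

\medskip\noindent\textbf{Group delay.} We normalize length on the unit circle so that the whole circle has length one. For a stable system, define
\begin{equation}\label{eq:D}
 \tau(z)=\sum_{i=1}^R\frac{1-|\mu_i|^2}{|1-\mu_iz|^2},\qquad
 D_L=\max_{\text{arcs }I,\ |I|=1/L}\Big(L\int_I\tau^2\Big)^{1/2},\qquad D_\infty=\max_{|z|=1}\tau(z).
\end{equation}
The function $\tau$ is the group delay of the all-pass filter with the same poles. Its mean is the order $R$, and
\[
 R\le D_1\le D_L\le D_\infty,\qquad D_1^2=\sum_{i,j}\frac{1+\mu_i\bar\mu_j}{1-\mu_i\bar\mu_j}.
\]
For the pole $0.98$ used in the experiments of \cite{SOF}, $D_1\approx7$ and $D_\infty=99$. We will assume $n\ge2D_\infty$, which says that the Hankel matrix covers the memory of the system. Table~\ref{tab} summarizes the results.

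\begin{table}[t]\centering
\caption{Outputs needed per input channel, up to logarithms. Rows two to four have matching upper and lower bounds. The last row is an upper bound for scalar systems, with $R_L$ defined in \eqref{eq:RL}.}\label{tab}
\smallskip\small
\begin{tabular}{|l|l|c|c|c|}\hline
Method and inputs & Systems & $L=1$ & General $L$ & $N=1$\\\hline\hline
HNN, white, earlier work & order $1$ & between $n^{1/3}$ and $n$ & & at most $n$\\\hline
HNN, white & given stable poles & $D_1$ & $D_L$ & $D_\infty$\\\hline
HNN, white & order $R\le n$ & $\sqrt{nR}$ & $\min(n,\sqrt{nRL})$ & $n$\\\hline
HNN, best inputs & order $4\le R\le n$ & $R$ & $\min(n,RL)$ & $n$\\\hline
Multiscale, white & given poles & $R$ & $L+R_L$ & \\\hline
\end{tabular}
\end{table}

\section{Hankel Nuclear Norm Regularization}\label{s:main}
\subsection{Sample complexity with white inputs}\label{s:white}
\begin{theorem}\label{t:main}
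Let the inputs be white, and let $N,L,m,p$ be arbitrary.

\textbf{(a)} With high probability, \eqref{eq:hnn0} recovers simultaneously all stable systems for which $n\ge2D_\infty$ and
\[
 T\ge C\kappa^6\,pD_L .
\]

\textbf{(b)} Fix any stable multiset of poles that is closed under conjugation and satisfies $n\ge2D_\infty$. If
\[
 T\le c\kappa^{-7}\,pD_L,
\]
then there is a system with exactly these poles, chosen independently of the inputs, that \eqref{eq:hnn0} misses with high probability.
\end{theorem}

The obstruction has a simple source. A short impulse response, of length about $T/p$, can fit any $T$ outputs. Its Hankel matrix occupies only a corner, so its nuclear norm is small. A slowly decaying system fills much more of the matrix, and it loses to this short competitor until $T/p$ reaches $D_L$. Part (a) shows that there is essentially no better competitor.

The theorem also quantifies the value of restarting. For a single rollout the threshold is $pD_\infty$ up to logarithms, by \eqref{eq:Dcompare} below. For a single pole, restarting after every output reduces it to about $p\sqrt{D_\infty}$. In all cases, choosing $n$ too large costs only logarithms. For $L=1$ it costs nothing.

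\begin{theorem}\label{t:one}
Let the inputs be white and let $L=1$.

\textbf{(a)} With probability at least $1-e^{-cT}$, \eqref{eq:hnn0} recovers all systems, stable or not, with $T\ge Cp\sqrt{nR}$. On the same event it recovers all stable systems with $n\ge2D_\infty$ and $T\ge CpD_1$.

\textbf{(b)} Let $m=1$, $h\neq0$ and $\Gamma=\|\cH(h)\|_*/\|h\|_2$. If $T\le cp\Gamma$, then \eqref{eq:hnn0} misses $h$ with probability at least $1-2e^{-cp\Gamma/2}$. Every multiset of poles as in Theorem~\ref{t:main}(b) admits a system with $\Gamma\gtrsim D_1$.
\end{theorem}

The example $h_k\equiv1$ of \cite{SOF} has $\Gamma=n/\sqrt{2n-1}$. Its sample complexity is therefore $\Theta(\sqrt n)$. The worst case over all systems of a given order is as follows.

\begin{corollary}\label{c:worst}
Let $n\ge16$ and $R\le n$. With white inputs, the number of outputs that \eqref{eq:hnn0} needs to recover all systems of order at most $R$ is
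\[
 p\min\big(n,\sqrt{nRL}\big),
\]
up to powers of $\kappa$, and up to absolute constants when $L=1$.
\end{corollary}

\subsection{Lower bounds for arbitrary inputs and the limits of input shaping}\label{s:any}
Shaping the inputs reduces $\sqrt{nR}$ to about $R$ when $L=1$. One may hope that another design does the same for a single rollout. The next theorem excludes this.

\begin{theorem}\label{t:any}
Fix arbitrary real inputs $u^{(i)}_t$. If $T+p\le c\,pn/\log^2(2n)$, then \eqref{eq:hnn0} misses some system of order at most $2\lceil2N/p\rceil$. For a single rollout, it misses a system of order at most four.
\end{theorem}

For $R\ge4$ and large $n$, recovering all systems of order at most $R$ thus requires $T\gtrsim p\min(RL,\,n/\log^2n)$ under every input design. Up to logarithms, the first term is attained by the shaped inputs of \cite{CQXY,SOF}, using one output per rollout. The second is attained by least squares.

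\section{Estimation Error with Output and Process Noise}\label{s:noise}
\begin{theorem}\label{t:noise}
Let $m=1$, let the inputs be white, and let $y=Uh+\xi+e$. Here $\xi$ is a centered Gaussian vector, independent of the inputs, with covariance at most $\sigma^2I$, and $e$ is arbitrary with $\|e\|_2\le\sigma$. Let $D$ satisfy either $D\ge\sqrt{nR}$ or, if the system is stable and $n\ge2D_\infty$, $D\ge D_1$. Suppose that
\[
 T\ge C\kappa^4p\min\big(D\sqrt L,\ D^2,\ n\big),\qquad \lambda=C_0\kappa\sigma\sqrt{p/(TD)},
\]
where $C_0$ is a sufficiently large absolute constant. Then, with high probability, every solution of \eqref{eq:hnn} satisfies
\[
 \|\hat h-h\|_2\lesssim\kappa\sigma\sqrt{pD/T}.
\]
\end{theorem}

The entries of $\xi$ may be correlated. This covers Gaussian process noise, with $\sigma^2$ the peak of the output noise spectrum. The vector $e$ accounts for the truncated tail of the impulse response, which decays exponentially in $n/D_\infty$ by \eqref{eq:decay}.

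Consider a single rollout of a scalar system with one pole at $1-1/t_0$. Then $D_1\asymp\sqrt{t_0}$. Up to logarithms, once $T\gtrsim t_0$ the squared error is at most $\sigma^2\sqrt{t_0}/T$, even if $n$ is much larger than $T$. In white noise, least squares with enough lags to cover the memory has variance at least of order $\sigma^2t_0/T$. This proves an advantage for low-order, slowly decaying systems, which is where \cite{SOF} observed one. We do not claim that the rate is minimax: with output noise alone, the estimator of \cite{Lee} is better in the overdetermined regime.

\section{Multiscale Hankel Regularization}\label{s:multi}
The loss in Theorem~\ref{t:main} arises because the corners of the Hankel matrix are penalized too lightly. This can be corrected in the regularizer, leaving the experiment unchanged. Let $\cH_w(x)$ and $\cH_w'(x)$ be the leading and trailing $w\times w$ block submatrices of $\cH(x)$. Define the norm
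\begin{equation}\label{eq:M}
 \cM(x)=\sum_{w=1,2,4,\dots,n}w^{-1/2}\cN_w(x),\qquad \cN_w(x)=\|\cH_w(x)\|_*+\|\cH'_w(x)\|_* .
\end{equation}
For any system, stable or not, define the local density of poles
\begin{equation}\label{eq:RL}
 R_L=\max\Big(R,\ \sup_{|z|=1,\ t\ge1/L}\frac{\#\{i:|1-\mu_iz|\le t\}}{t}\Big).
\end{equation}
Thus $R_1=R$ and $R_L\le RL$.

\begin{theorem}\label{t:multi}
Let the inputs be white. With high probability, $h$ is the unique minimizer of $\cM(h')$ subject to $Uh'=Uh$, simultaneously

\textbf{(a)} for all systems with $N\ge C\kappa^3pR$, and

\textbf{(b)} when $m=p=1$, for all systems with $T\ge C\kappa^8(L+R_L)$.
\end{theorem}

Part (b) asks that the number of rollouts exceed the local number of poles $1+R_L/L$ by logarithmic factors. This is optimal, up to those factors, over the class $\{R_L\le\varrho\}$ for every integer $\varrho\le2n-1$. Indeed, the class contains all impulse responses of length $\varrho$, so any method needs $T\ge\varrho$, and $T\ge L$ always holds.

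As an example, take $R$ equally spaced poles of modulus $1-1/t_0$, with $t_0\ge R$ and $L=R$. Then $R_L\asymp R$ and $D_L\asymp\sqrt{Rt_0}$. The multiscale norm needs polylogarithmically many rollouts, whereas \eqref{eq:hnn0} needs about $\sqrt{t_0/R}$.

\section{Future directions}
We have shown that the group delay of the poles governs the sample complexity of Hankel nuclear norm minimization with white inputs. Three refinements remain open. The logarithmic gap for $L>1$ is unlikely to be tight. The lower bound in Theorem~\ref{t:main} concerns the worst zeros for given poles, and other zeros may be easier. Finally, our inputs are open-loop, and it would be useful to know how feedback changes the threshold.

\appendix
\section{Preliminaries}
We use three standard facts about Gaussian variables.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(G1)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
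\item[(G2)] If $X=\sum_kg_kX_k$ with independent standard Gaussians $g_k$ and fixed $X_k\in\CC^{d\times d}$, then $\E\|X\|\le\sqrt{2v\log(2d)}$, where $v=\max(\|\E XX^*\|,\|\E X^*X\|)$ \cite[Thm.~4.1.1]{Tro}.
\item[(G3)] If $G$ is a standard Gaussian matrix with $T$ rows and $S$ is a set of unit vectors, then $\inf_{x\in S}\|Gx\|_2\ge\sqrt{T-1}-\E\sup_{x\in S}\langle g,x\rangle-t$ with probability at least $1-e^{-t^2/2}$. Here $g$ is a standard Gaussian vector \cite{Gor}.
\end{itemize}

\noindent\textbf{Sequences.} In the proofs, sequences may be complex and may have arbitrary integer lags. Formula \eqref{eq:U} extends to them, and to other output times, by extending the inputs to all times. Let $\cX$ denote the sequences supported on $[1,2n-1]$. We identify $x$ with $x(z)=\sum_kx_kz^k$, so that convolution becomes multiplication. We write $|\cdot|$ for the Frobenius norm of a block. The symbols $\|x\|_1$, $\|x\|_2$ and $\|x\|_I$ denote the norms of $|x(z)|$ in $L^1$, $L^2$ and $L^2(I)$. For any $x$ we put $\cH_w(x)=[x_{i+j-1}]_{i,j\le w}$ and $\cH'_w(x)=\cH_w(z^{-2(n-w)}x)$.

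\medskip\noindent\textbf{Frequency bands.} For an integer $\ell\ge1$ and $0\le j<\ell$, let $\zeta_j=e^{2\pi\mathrm ij/\ell}$, and let $I_j$ be the arc of length $1/\ell$ centered at $\zeta_j$. Define
\[
 \|x\|_{(\ell)}=\ell^{-1/2}\sum_j\|x\|_{I_j},\qquad \phi_j(z)=\ell^{-1/2}\sum_{k=0}^{\ell-1}(z/\zeta_j)^k .
\]
Then $\|x\|_{(1)}=\|x\|_2$, $\|\phi_j\|_2=1$ and $\ell^{-1}\sum_j|\phi_j|^2=1$. We have $|\phi_j|\ge\frac2\pi\sqrt\ell$ on $I_j$. On $I_k$ we have $|\phi_j|\lesssim\sqrt\ell/(1+d(j,k))$, where $d$ is cyclic distance. Hence
\begin{equation}\label{eq:band}
 \|x\|_{(\ell)}\lesssim\frac1\ell\sum_j\|\phi_jx\|_2\lesssim\log(2\ell)\,\|x\|_{(\ell)}.
\end{equation}

\noindent\textbf{Group delay at different resolutions.} We have
\begin{equation}\label{eq:Dcompare}
 D_\ell\le\sqrt2D_L\quad(\ell\le L),\qquad D_\ell\ge\tfrac18\min\big(D_\infty,\sqrt{\ell D_\infty}\big).
\end{equation}
The first bound follows by covering an arc of length $1/\ell$ with $\lceil L/\ell\rceil$ arcs of length $1/L$. For the second, note that $|1-\mu_iz|\ge1-|\mu_i|\ge1/D_\infty$. So $\tau\ge D_\infty/4$ within angle $1/D_\infty$ of its maximizer.

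\medskip\noindent\textbf{Nuclear norms.} Let $P$ and $Q$ project onto the column and row spaces of a matrix $H$, and put $X^\perp=(I-P)X(I-Q)$. Then $\|H+X^\perp\|_*=\|H\|_*+\|X^\perp\|_*$ and $\|X-X^\perp\|_*\le\|PX\|_*+\|XQ\|_*$. Therefore
\begin{equation}\label{eq:nsp}
 \|H+X\|_*\ge\|H\|_*+\|X\|_*-2\big(\|PX\|_*+\|XQ\|_*\big).
\end{equation}
For $H=\cH(h)$ and $X=\cH(x)$ with $x\in\cX$, the rank bound gives
\begin{equation}\label{eq:crude}
 \|PX\|_*+\|XQ\|_*\le2\sqrt R\,\|X\|_F\le2\sqrt{nR}\,\|x\|_2 .
\end{equation}

For $w=1,2,4,\dots,n$, let $\Psi_w$ consist of the two orthonormal discrete Fourier bases on the lag intervals $[1,2w-1]$ and $[2n-2w+1,2n-1]$. We call their elements \emph{atoms}. We have $|\Psi_w|<4w$, and there are fewer than $8n$ atoms in all.

\begin{lemma}\label{l:fourier}
\textbf{(i)} For every $x$ and $w\le n$, both $\|\cH_w(x)\|_*$ and $\|\cH'_w(x)\|_*$ are at most $w\|x\|_1$.

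\textbf{(ii)} For exponentially decaying $x$, $\|\sum_{k\ge1}kx_kz^k\|_1\le\|\cH_\infty(x)\|_*$.

\textbf{(iii)} Every $x\in\cX$ has an expansion $x=\sum_w\sum_{\psi\in\Psi_w}c_\psi\psi$ with $c_\psi\in\CC^{m\times p}$ and
\[
 \sum_{\psi\in\Psi_w}|c_\psi|\le\frac{\cN_w(x)}{\sqrt w}\le\frac{2\|\cH(x)\|_*}{\sqrt w},\qquad \sum_{\psi\in\Psi_w}|c_\psi|^2\le\|x\|_2^2 .
\]
Moreover, $\sum_ww^{-1}\big(\|\cH_w(x)\|_F^2+\|\cH'_w(x)\|_F^2\big)=2\|x\|_2^2$.
\end{lemma}
\begin{proof}
Part (i) follows from $\cH_w(x)=\int[\bar z^{\,i+j-1}]_{i,j\le w}\otimes x(z)$. The scalar matrix here has rank one and nuclear norm $w$. We use (i) only for $m=1$, and it is asserted for that case, where $\|x(z)\|_*=|x(z)|$.

For a block matrix $M$, put $M(z)=\sum_{i,j}M_{ij}z^{i+j-1}$. If $M=ab^\top$, then $|M(z)|=|a(z)||b(z)|$. By Cauchy--Schwarz and Parseval, the average of $|M(z)|$ is at most $\|M\|_*$. The singular value decomposition extends this to every $M$. The average may be over the circle, which gives (ii). If $M$ has $w\times w$ blocks, it may also be over the $(2w-1)$-th roots of unity.

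For (iii), let $\Lambda_w(k)=(1-|k-w|/w)_+$. Since $\frac12\Lambda_w(k)=(1-\frac k{2w})_+-(1-\frac kw)_+$, telescoping over $w<n$ and adding the term $w=n$ gives
\[
 \tfrac12\sum_w\big(\Lambda_w(k)+\Lambda_w(2n-k)\big)=1,\qquad 1\le k\le2n-1 .
\]
The block $x_k$ occurs $w\Lambda_w(k)$ times in $\cH_w(x)$, which proves the last identity. Now split $x$ by this partition of unity, and expand each piece in its Fourier basis. For $M=\cH_w(x)$, the coefficients of the leading piece have norms $|M(\zeta)|/(2w\sqrt{2w-1})$, where $\zeta^{2w-1}=1$. They sum to at most $\|M\|_*/\sqrt w$. The trailing piece is symmetric, and Parseval gives the bound on squares.
\end{proof}

\section{The Null Space of White-Noise Rollouts}\label{a:null}
Let $E$ be a $d$-dimensional complex space of finitely supported sequences with values in $\CC^{1\times p}$. Let $Z$ be the $T\times d$ matrix of $U/\sqrt T$ in an orthonormal basis $(e_a)$ of $E$. Then $\E Z^*Z=I$. Put $\eta(E)=\|\E ZZ^*\|$. The matrix $\E ZZ^*$ has trace $d$. It consists of $N$ equal diagonal blocks, each Toeplitz with symbol $T^{-1}\sum_a|e_a(z)|^2$. Therefore
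\begin{equation}\label{eq:eta}
 \eta(E)\le\frac1T\max_z\sum_a|e_a(z)|^2,\qquad \eta(F)\le\eta(E)+\frac{\dim F-\dim E}{N}\quad(E\subset F).
\end{equation}

\begin{lemma}\label{l:cov}
Suppose that $\eta(E)\le\eta$ and $\log(2dL)\le3\kappa$. Then $\|Z\|\lesssim1+\kappa\sqrt\eta$, except with probability $e^{-10\kappa}$. If $\eta\le c/\kappa^2$, then $\|Zf\|_2\ge\frac12\|f\|_2$ for all $f$, except with probability $\exp(-\max(N,1/\eta)/32)$.
\end{lemma}
\begin{proof}
Let $Z'$ be an independent copy of $Z$. Jensen's inequality and the rotation $(Z,Z')\mapsto(Z+Z',Z-Z')/\sqrt2$ give
\[
 \Delta:=\E\|Z^*Z-I\|\le\E\|Z^*Z-Z'^*Z'\|\le2\E\|Z'^*Z\| .
\]
Condition on $Z'$ and apply (G2) to $X=Z'^*Z$. First, $\|\E XX^*\|\le\eta\|Z'\|^2$. Second, let $a_{i,z}\in\CC^T$ have entries $z^{-t}$ on rollout $i$ and zeros elsewhere. For a unit vector $f\in E$,
\begin{equation}\label{eq:covf}
 \E(Zf)(Zf)^*=\frac1T\int|f(z)|^2\sum_ia_{i,z}a_{i,z}^* .
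\end{equation}
Hence $\|\E X^*X\|\le\max_zY(z)$, where $Y(z)=T^{-1}\sum_i\|Z'^*a_{i,z}\|_2^2$.

For each $z$, $Y(z)$ is the squared norm of a centered Gaussian vector and has mean at most $\eta$. It is thus subexponential with parameter $C\eta$. Also $Y$ is a trigonometric polynomial of degree less than $L$. By Bernstein's inequality for its derivative, its maximum is at most twice its maximum over $7L$ equally spaced points. So $\E\max Y\lesssim\eta\kappa$. As $\E\|Z'\|^2\le1+\Delta$, we obtain $\Delta^2\lesssim\kappa\eta(\kappa+\Delta)$, and so $\Delta\lesssim\kappa\sqrt\eta+\kappa\eta$.

The extreme singular values of $Z$ are Lipschitz functions of the inputs. The squared Lipschitz constant is at most $\sup\E|a^*Zf|^2$ over unit vectors $a,f$. This is at most $\eta$, and by \eqref{eq:covf} it is at most $L/T=1/N$. Finally, $\E\|Z\|\le\sqrt{1+\Delta}$, and $\E\sigma_{\min}(Z)\ge1-\Delta\ge3/4$ when $\eta\le c/\kappa^2$. Now apply (G1).
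\end{proof}

Fix a sufficiently small absolute constant $c_1$, and put $w_0=\lfloor c_1T/(p\kappa^2)\rfloor$.

\begin{lemma}\label{l:null}
Suppose that $w_0\ge1$, and let $\ell=\min(\lceil L/2\rceil,w_0)$. With probability at least $1-e^{-2\kappa}$, the following hold for all $x\in\cX$:
\begin{align}
 \|x\|_2&\le\frac{3\|Ux\|_2}{\sqrt T}+C\kappa\sqrt{\frac pT}\sum_{w>w_0}\sqrt{\frac{\min(L,w)}w}\,\cN_w(x),\label{eq:null2}\\
 \|x\|_{(\ell)}&\lesssim\kappa^2\sqrt{\frac p{T\ell}}\sum_{w>w_0}\sqrt{\frac{\min(L,w)}w}\,\cN_w(x)\qquad\text{if }Ux=0.\label{eq:nullband}
\end{align}
\end{lemma}
\begin{proof}
Let $U'$ keep only the output times $\ell,\dots,L$. It has $T'\ge T/2$ outputs. Filtering commutes with \eqref{eq:U}, so $Ux=0$ implies $U'(\phi_jx)=0$. This lets us work in one band at a time. Put $\gamma_w=\kappa\sqrt{p\min(L,w)/T}$. We claim that, except with probability $e^{-3\kappa}$, for all $j$ and $x$,
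\begin{equation}\label{eq:core}
 \|\phi_jx\|_2\le\frac{2\|U'(\phi_jx)\|_2}{\sqrt{T'}}+C\sum_{w>w_0}\gamma_w\sum_{\psi\in\Psi_w}|c_\psi|\,\|\phi_j\psi\|_2 .
\end{equation}

\emph{The event.} Let $E_0$ be the space of row-valued sequences supported on $[1,3w_0]\cup[2n-2w_0,2n+w_0]$. For $\psi\in\Psi_w$ with $w>w_0$, let $F_\psi=\CC^{1\times p}\,\phi_j\psi$. Put $s=\lfloor c_1N/(p\kappa^2)\rfloor$. By \eqref{eq:eta}, applied to $U'$, every set $S$ of at most $s$ such atoms satisfies
\[
 \eta\Big(E_0+\sum_{\psi\in S}F_\psi\Big)\le\frac{7pw_0}{T'}+\frac{sp}N\le\frac{15c_1}{\kappa^2},\qquad \eta(F_\psi)\le\min\Big(\frac pN,\frac{6pw}T\Big).
\]
There are at most $\ell(8n)^s\le e^{\kappa+c_1N}$ pairs $(j,S)$. For small $c_1$, Lemma~\ref{l:cov} and a union bound give, except with probability $e^{-3\kappa}$,
\[
 \|U'f\|_2\ge\tfrac12\sqrt{T'}\|f\|_2\ \text{ on every }E_0+\sum_{\psi\in S}F_\psi,\qquad
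 \|U'f\|_2\lesssim(1+\gamma_w)\sqrt{T'}\|f\|_2\ \text{ on every }F_\psi .
\]
These bounds extend to matrix-valued sequences row by row.

\emph{Proof of \eqref{eq:core}.} By Lemma~\ref{l:fourier}(iii), $v=\phi_jx$ can be written as $v_0+\sum_\psi a_\psi b_\psi$, with the sum over scales $w>w_0$. The rows of $v_0$ lie in $E_0$, those of $b_\psi$ lie in $F_\psi$, $\|b_\psi\|_2=1$, and $a_\psi=|c_\psi|\|\phi_j\psi\|_2$. Let $a=\sum a_\psi$. We may assume $a>0$.

If $s=0$, then $\gamma_w\ge\sqrt{c_1}$ for all $w>w_0$. The claim follows from $\|v\|_2\le2\|U'v_0\|_2/\sqrt{T'}+a$ and the triangle inequality.

If $s\ge1$, then $w_0\ge L$ and $\gamma_w\asymp s^{-1/2}$ for all $w>w_0$. Draw $\psi_1,\dots,\psi_s$ independently with probabilities $a_\psi/a$, and set $\tilde v=v_0+\frac as\sum_rb_{\psi_r}$. Since $\E\tilde v=v$,
\[
 \tfrac14\|v\|_2^2\le\tfrac14\E\|\tilde v\|_2^2\le\frac{\E\|U'\tilde v\|_2^2}{T'}\le\frac{\|U'v\|_2^2}{T'}+\frac{Ca^2}s .
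\]
This proves \eqref{eq:core}.

\emph{Summing over bands.} Let $\psi\in\Psi_w$ have frequency $\zeta$, with $w>\ell$. The sequence $\phi_j\psi$ has at most $2(2w-1)$ nonzero entries. Each is a geometric sum, of modulus at most $\min(\ell,2/|\zeta-\zeta_j|)/\sqrt{\ell(2w-1)}$. Hence $\ell^{-1}\sum_j\|\phi_j\psi\|_2\lesssim\kappa/\sqrt\ell$. Averaging \eqref{eq:core} over $j$, and using \eqref{eq:band} and Lemma~\ref{l:fourier}(iii), gives \eqref{eq:nullband}. The proof of \eqref{eq:core} also applies with $\ell$ replaced by $1$, and this gives \eqref{eq:null2}.
\end{proof}

There are $O(\kappa)$ scales, $\cN_w(x)\le2\|\cH(x)\|_*$, and $\min(L,w)/w\le2\ell/w_0$ for $w>w_0$. On the event of Lemma~\ref{l:null} we therefore have
\begin{align}
 \|x\|_{(\ell)}&\lesssim\frac{\kappa^2}{w_0}\|\cH(x)\|_*\qquad\text{if }Ux=0,\label{eq:kashin}\\
 \|x\|_2&\le\frac{3\|Ux\|_2}{\sqrt T}+\epsilon\|\cH(x)\|_*,\qquad \epsilon\lesssim\kappa^2\min\Big(\sqrt{\frac pT},\frac{p\sqrt L}T\Big).\label{eq:re}
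\end{align}
The second bound on $\epsilon$ comes from summing the geometric series $\sum_{w>w_0}\sqrt{L/w}$. If $w_0\ge n$, we can take $\epsilon=0$.

\section{Proof of the Upper Bounds (Thms.~\ref{t:main}(a) and \ref{t:one}(a))}
The next lemma replaces \eqref{eq:crude} by a bound that depends on the poles. It is where the group delay enters.

\begin{lemma}\label{l:delay}
Let the system be stable with $n\ge2D_\infty$. Let $P,Q$ project onto the column and row spaces of $\cH(h)$. Then for all $\ell\ge1$ and $x\in\cX$,
\[
 \|P\cH(x)\|_*+\|\cH(x)Q\|_*\lesssim\big(D_\ell+\sqrt{\ell D_\ell}\big)\|x\|_{(\ell)} .
\]
Moreover, $\|\cH(h)\|_*$ is at least half the nuclear norm of the infinite Hankel matrix of the system.
\end{lemma}
\begin{proof}
\emph{Step 1: normal coordinates.} Choose complex state coordinates in which $\sA^*\sA+\sC^*\sC=I$ and $\sA$ is upper triangular. This is done by normalizing the observability Gramian and then applying a unitary change of basis. For $z=e^{\mathrm i\theta}$, put $G=(I-z\sA)^{-1}$ and $V=\sC G$. Then
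\[
 V^*V=G+G^*-I,\qquad\text{so}\qquad|V|^2=\tr V^*V=\tau .
\]
The strictly upper triangular part of $G$ equals that of $V^*V$, so its Frobenius norm is at most $\tau$. Also $\partial_\theta V=\mathrm izV\sA G$. Hence
\begin{equation}\label{eq:dV}
 |\partial_\theta V|\le\sqrt\tau\,\Big(\tau+\max_i|1-\mu_iz|^{-1}\Big).
\end{equation}
For a unit vector $b$, the Fourier coefficients of $V^*Vb$ with index $k\ge0$ are $\sA^kb$. Thus $\sum_{k\ge0}|\sA^kb|^2\le\int|V^*Vb|^2\le D_\infty\int|Vb|^2=D_\infty$. Since $\sA$ is a contraction,
\begin{equation}\label{eq:decay}
 \|\sA^k\|^2\le D_\infty/(k+1).
\end{equation}
Let $O_n$ be the observability matrix with $n$ block rows. Then $O_n^*O_n=I-\sA^{*n}\sA^n\succeq I/2$, and $O_\infty$ is an isometry. The same holds for the corresponding matrices $W_n,W_\infty$ of the transposed system. The infinite Hankel matrix is $O_\infty MW_\infty^\top$ for some $M$, and $\cH(h)=O_nMW_n^\top$. This proves the last assertion.

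\emph{Step 2: reduction to the circle.} For a matrix function $F$, let $\nu(F)$ be the nuclear norm of the block row of all its Fourier coefficients. This is a norm, and $\nu(M^*x)\le|M|\,\|x\|_2$ for a constant matrix $M$. The blocks of $O_n^*\cH(x)$ are Fourier coefficients of $(I-\bar z^n\sA^{*n})V^*x$. Therefore
\[
 \|P\cH(x)\|_*\le\sqrt2\,\|O_n^*\cH(x)\|_*\le2\sqrt2\,\nu(V^*x).
\]

\emph{Step 3: a partition adapted to the poles.} Let $3J$ be the arc with the same center as $J$ and three times its length, or the whole circle if $|J|\ge1/3$. Start from the arcs $I_j$, and keep bisecting every arc $J$ with $\int_{3J}\tau>1/13$. The process stops because $\tau$ is bounded. Let $J$ be a final arc, and let $\tau_J$ be the mean of $\tau$ on $J$. Then $|J|<1/3$ and $\tau_J\le1/(13|J|)$.

We claim that $|1-\mu_iz|>|J|$ for all $i$ and $z\in J$. Otherwise $\delta=1-|\mu_i|\le|J|$, and the point $\bar\mu_i/|\mu_i|$ lies within angle $\pi|J|$ of $z$. The arc of angular radius $\delta$ around this point lies in $3J$ and has length $\delta/\pi$. On it $\tau\ge1/(4\delta)$. This gives $\int_{3J}\tau\ge1/(4\pi)>1/13$, a contradiction.

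By the claim, each $|1-\mu_iz|$ varies on $J$ by a factor of at most $1+2\pi$. So $\tau\asymp\tau_J$ on $J$, and \eqref{eq:dV} gives $|\partial_\theta V|\lesssim\sqrt{\tau_J}/|J|$ there. Write $V$ on $J$ as its value at an endpoint plus the integral of its derivative. This expresses $1_JV^*x$ as a superposition of terms $M^*x1_{J'}$, with $M$ constant and $J'\subset J$. It follows that
\[
 \nu(1_JV^*x)\le\Big(\max_J|V|+2\pi|J|\max_J|\partial_\theta V|\Big)\|x\|_J\lesssim\sqrt{\tau_J}\,\|x\|_J .
\]

\emph{Step 4: summation.} By Cauchy--Schwarz,
\[
 \nu(V^*x)\lesssim\sum_j\Big(\sum_{J\subset I_j}\tau_J\Big)^{1/2}\|x\|_{I_j}.
\]
If $I_j$ was not bisected, the inner sum is at most $D_\ell$. Otherwise each final $J\subset I_j$ has a parent $\hat J$ with $3\hat J\subset3I_j$ and $\int_{3\hat J}\tau>1/13$. The uncentered Hardy--Littlewood maximal function $\tau_j^\star$ of $\tau1_{3I_j}$ is then at least $1/(78|J|)$ on $J$. So $\tau_J\lesssim\int_J(\tau_j^\star)^2$. The maximal operator is bounded on $L^2$, and hence
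\[
 \sum_{J\subset I_j}\tau_J\lesssim\int_{3I_j}\tau^2\le3D_\ell^2/\ell .
\]
This proves the bound for $P$. The bound for $Q$ follows by transposing the system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Work on the event of Lemma~\ref{l:null}, which does not depend on the system. Let $x\in\cX$ be nonzero with $Ux=0$, and put $X=\cH(x)$. By Lemma~\ref{l:delay}, \eqref{eq:Dcompare} and \eqref{eq:kashin},
\[
 \|PX\|_*+\|XQ\|_*\lesssim\kappa^2\Big(\frac{D_L}{w_0}+\sqrt{\frac{D_L}{w_0}}\Big)\|X\|_* .
\]
The hypothesis makes $w_0/(\kappa^4D_L)$ a large constant, so the left side is less than $\frac12\|X\|_*$. Then \eqref{eq:nsp} gives $\|\cH(h+x)\|_*>\|\cH(h)\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}(a)]
First let $m=1$. For $b\ge1$, let $S_b$ be the set of real $x\in\cX$ with $\|x\|_2=1$ and $\|\cH(x)\|_*\le b$. We show that its Gaussian width is $O(\sqrt{pb})$.

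For a standard Gaussian $g\in\cX$, put $g_\psi=\sum_kg_k\psi_k$. Then $\langle g,x\rangle\le\sum_\psi|c_\psi||g_\psi|$ and $\E|g_\psi|^2=p$. By (G1), $\E(|g_\psi|-\sqrt p-t)_+^2\le2e^{-t^2/2}$. We bound the expected supremum one scale at a time, using Lemma~\ref{l:fourier}(iii). A scale $w\le b$ contributes at most $2\sqrt{pw}$, by Cauchy--Schwarz. A scale $w>b$ contributes at most
\[
 \frac{2b}{\sqrt w}(\sqrt p+t)+\sqrt{8w}\,e^{-t^2/4}\lesssim\frac b{\sqrt w}\Big(\sqrt p+\sqrt{\log(w/b)}\Big),\qquad t=2\sqrt{\log(w/b)} .
\]
Both dyadic sums are $O(\sqrt{pb})$.

Take $b=cT/p$, which is at least $1$ under either hypothesis. By (G3), with probability at least $1-e^{-cT}$, every $x\in\cX$ with $Ux=0$ satisfies $\|x\|_2\le\|\cH(x)\|_*/b$. For $m>1$, apply this to each output row $x^{(a)}$ and use $\sum_a\|\cH(x^{(a)})\|_*^2\le\|\cH(x)\|_*^2$. The last inequality holds for any partition of the rows of a matrix, by convexity and the rank-one case. Now use \eqref{eq:nsp}, together with \eqref{eq:crude} or Lemma~\ref{l:delay} for $\ell=1$.
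\end{proof}

\section{Proof of the Lower Bounds (Thms.~\ref{t:main}(b), \ref{t:one}(b) and Cor.~\ref{c:worst})}
We first build a short impulse response that fits the data. We then find a system with the given poles whose nuclear norm is larger.

\begin{lemma}\label{l:short}
Let $m=1$ and fix a real $h\in\cX$. Let the integers $\ell,w$ satisfy $\ell\le L$, $\ell\le w\le n$ and $pw\ge C\kappa^2T$. With high probability there is a real $x\in\cX$ with $Ux=Uh$ and
\[
 \|\cH(x)\|_*\lesssim\kappa^{3/2}\sqrt{wT/p}\,\|h\|_{(\ell)} .
\]
\end{lemma}
\begin{proof}
Let $U''$ record the output times $2-\ell,\dots,L$. It has at most $2T$ outputs. On sequences with lags in $[1,w]$, it is a matrix with entry $u^{(i)}_{t-k,a}$ in row $(i,t)$ and column $(a,k)$. After reversing time, its transpose is again a design of the form \eqref{eq:U}. That design has $p$ rollouts, $w$ outputs per rollout and $N$ input channels, and it acts on at most $2L$ lags. By \eqref{eq:eta} it has $\eta\le2T/(pw)$. By Lemma~\ref{l:cov}, except with probability $e^{-2\kappa}$, our matrix has a right inverse of norm at most $2/\sqrt{pw}$.

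By (G1), except with probability $e^{-2\kappa}$, we have $\|U''(\bar\phi_jh)\|_2\lesssim\sqrt{\kappa T}\|\phi_jh\|_2$ for all $j$. Here $\bar\phi_j$ is the complex conjugate of $\phi_j$ on the circle. So there are $x_j$ with lags in $[1,w]$ such that
\[
 U''x_j=U''(\bar\phi_jh),\qquad\|x_j\|_2\lesssim\sqrt{\kappa T/(pw)}\,\|\phi_jh\|_2 .
\]
Put $x=\ell^{-1}\sum_j\phi_jx_j$. Its lags lie in $[1,2w-1]$, and $Ux=U(\ell^{-1}\sum_j|\phi_j|^2h)=Uh$. By Lemma~\ref{l:fourier}(i) and Cauchy--Schwarz, $\|\cH(\phi_jx_j)\|_*\le2w\|x_j\|_2$. Sum over $j$ using \eqref{eq:band}, and take the real part of the coefficients of $x$.
\end{proof}

\begin{lemma}\label{l:hard}
For every multiset of poles as in Theorem~\ref{t:main}(b) and every $\ell\ge1$, there is a real scalar system with exactly these poles such that
\[
 \|\cH(h)\|_*\gtrsim D_\ell\,\|h\|_{(\ell)}/\log^2(2\ell).
\]
\end{lemma}
\begin{proof}
Let $\Theta(z)=\prod_i(z-\bar\mu_i)/(1-\mu_iz)$. On the circle, $|\Theta|=1$ and $|\partial_\theta\Theta|=\tau$. Let
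\[
 K=\Big\{a(z)\big/\textstyle\prod_i(1-\mu_iz):\ \deg a<R\Big\},
\]
and let $P_+$ be the projection of $L^2$ onto nonnegative lags. We use two standard facts \cite{GMR}. The orthogonal projection of $L^2$ onto $K$ is $P_K=P_+-\Theta P_+\bar\Theta$. The map $f\mapsto\tilde f=\bar z\Theta\bar f$ preserves $K$.

The kernel of $P_+$ is $(1-z\bar\zeta)^{-1}$. A Hilbert--Schmidt bound for nonadjacent arcs gives $\|1_{I_j}P_+1_{I_k}\|\lesssim1/(1+d(j,k))$. Thus $P_+$, $P_K$ and truncation at any lag have norm $O(\log2\ell)$ with respect to $\|\cdot\|_{(\ell)}$.

Put $g=\sum_i(1-\mu_iz)^{-1}\in K$. Then $\tau=g+\bar g-R$, so $|g|\ge\tau/2$. Some $I=I_j$ therefore satisfies $\|g\|_I^2\ge D_\ell^2/(8\ell)$. Let $f=P_K(1_Ig)$, so that $\|f\|_{(\ell)}\lesssim\log(2\ell)\,\ell^{-1/2}\|g\|_I$. Since $\int fg=Rf(0)=R\int f$,
\[
 \int|f|\tau\ge\int f\tau=\int f\bar g=\|g\|_I^2\gtrsim\frac{D_\ell\|f\|_{(\ell)}}{\log(2\ell)} .
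\]
In particular $f\ne0$. Differentiating $z\tilde f=\Theta\bar f$ gives $|f|\tau\le|\partial_\theta(z\tilde f)|+|\partial_\theta f|$. The matrix $\cH_\infty(f)$ is a submatrix of $\cH_\infty(zf)$. So Lemma~\ref{l:fourier}(ii) yields
\[
 \int|f|\tau\le\|\cH_\infty(z\tilde f)\|_*+\|\cH_\infty(zf)\|_* .
\]

Both $zf$ and $z\tilde f$ are impulse responses with poles among the $\mu_i$, and both have modulus $|f|$. Keep the one with the larger nuclear norm. Then keep the real or the imaginary part of its coefficients, whichever has the larger nuclear norm. This costs only a constant, because $K$ and $\|\cdot\|_{(\ell)}$ are invariant under conjugation of coefficients. Now truncate to the first $2n-1$ lags. This loses a factor of at most $2$ in nuclear norm, by Lemma~\ref{l:delay}, and $O(\log2\ell)$ in $\|\cdot\|_{(\ell)}$. Finally, an arbitrarily small change of the numerator makes the order exactly $R$.
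\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Take $w=\lceil D_L\rceil$ and $\ell=\min(L,w)$. By \eqref{eq:Dcompare}, $D_\ell\ge D_L/8$. Place the system of Lemma~\ref{l:hard} between the first input and the first output. By Lemma~\ref{l:short}, with high probability there is a feasible $x$ with
\[
 \|\cH(x)\|_*\lesssim\kappa^{7/2}\sqrt{T/(pD_L)}\,\|\cH(h)\|_* .
\]
For small $c$, this gives $\|\cH(x)\|_*\le\frac12\|\cH(h)\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}(b)]
We have $1\le\Gamma\le n$. Take $w=\lceil\Gamma\rceil$ and $t=\sqrt{cp\Gamma}\ge\sqrt T$. On lags $[1,w]$, $U$ is a standard Gaussian $T\times pw$ matrix. Apply (G3) to its transpose and (G1) to $\|Uh\|_2$. With probability at least $1-2e^{-t^2/2}$, the matrix has a right inverse of norm at most $2/\sqrt{pw}$, and $\|Uh\|_2\le2t\|h\|_2$. The resulting feasible $x$ satisfies
\[
 \|\cH(x)\|_*\le w\|x\|_2\le4\sqrt{cw\Gamma}\,\|h\|_2\le\tfrac12\|\cH(h)\|_*
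\]
for small $c$. The last assertion is Lemma~\ref{l:hard} with $\ell=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:worst}]
By \eqref{eq:nsp}, \eqref{eq:crude} and \eqref{eq:re}, $T\ge C\kappa^2p\min(n,\sqrt{nRL})$ suffices. For $L=1$, use Theorem~\ref{t:one}(a).

For the converse, put $n'=n/8$ and $\rho=1-1/n'$. Let $2r+1$ be the largest odd number not exceeding $\min(R,n')$. Take the poles $\rho e^{2\pi\mathrm ij/n'}$ with $|j|\le r$. Even with all $n'$ such poles, the group delay is at most $n'(1+\rho^{n'})/(1-\rho^{n'})\le3n'$. So $n\ge2D_\infty$. Each pole contributes at least $cn$ to $\tau$ on an arc of length $1/n'$, and these arcs are adjacent. Hence $D_L^2\gtrsim n^2\min(1,RL/n)$. Apply Theorems~\ref{t:main}(b) and~\ref{t:one}(b).
\end{proof}

\section{Proof of the Lower Bound for Arbitrary Inputs (Thm.~\ref{t:any})}
We may take $m=1$. The plan is to find a null vector made of many clusters of frequencies, and then to isolate one cluster by filtering.

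Let $r=\lceil2N/p\rceil$, and let $\ell\ge1$ be the smallest power of two with $pr\ell\ge2T$. Then
\[
 pr\ell\ge T+N\ell>N(L+\ell-1),\qquad r\ell\le4T/p+1\le4cn/\log^2(2n).
\]
For small $c$, the sets $\Omega_j=\{\zeta_je^{2\pi\mathrm ia/n}:0\le a<r\}$ are disjoint sets of $n$-th roots of unity. For an interval $S$ of lags, let $e_\omega^S$ have entries $\omega^{-k}1_S(k)$. Write $e_\omega=e_\omega^{[1,2n-1]}$.

By counting dimensions, there are $b_\omega\in\CC^{1\times p}$ for $\omega\in\bigcup_j\Omega_j$, not all zero, such that $x=\sum_\omega b_\omega e_\omega^{[1,2n-\ell]}$ has zero output at times $2-\ell,\dots,L$ in every rollout. Put $\Phi_j=\phi_j/\sqrt\ell$. Then $\Phi_jx\in\cX$ and $U(\Phi_jx)=0$.

Let $h^{(j)}=\sum_{\omega\in\Omega_j}b_\omega e_\omega$. The rank-one matrices $\cH(b_\omega e_\omega)$ have orthogonal row spaces and orthogonal column spaces. Hence
\[
 \sum_j\|\cH(h^{(j)})\|_*=n\sum_\omega|b_\omega| .
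\]
On the lags $[1,2n-1]$ we have
\[
 \Phi_je_\omega^{[1,2n-\ell]}=\Phi_j(\omega)e_\omega-\Phi_je_\omega^{[2-\ell,0]}-\Phi_je_\omega^{[2n-\ell+1,2n-1]} .
\]
The last two terms affect only the leading and trailing $\ell\times\ell$ corners of the Hankel matrix. We have $\sum_j|\Phi_j|\lesssim\log2\ell$, and $\|e_\omega^S\|_1\lesssim\log2\ell$ for $|S|<\ell$. By Lemma~\ref{l:fourier}(i), their nuclear norms sum over $j$ to $O(\ell\log^22\ell)$. For the first term, let $\omega\in\Omega_k$. Then $|1-\Phi_k(\omega)|\lesssim r\ell/n$, and for $j\ne k$,
\[
 |\Phi_j(\omega)|=\frac{|1-\omega^\ell|}{\ell|\omega-\zeta_j|}\lesssim\frac{r\ell}{n\,d(j,k)} .
\]
Altogether, for small $c$,
\[
 \sum_j\|\cH(h^{(j)}-\Phi_jx)\|_*\le Cr\ell\log^2(2\ell)\sum_\omega|b_\omega|\le\tfrac14\sum_j\|\cH(h^{(j)})\|_* .
\]
So some $h^{(j)}\ne0$ produces the same data as $h^{(j)}-\Phi_jx$, whose nuclear norm is at most a quarter as large. The real or the imaginary part of $h^{(j)}$ keeps at least half of its nuclear norm. That part is a real system of order at most $2r$, and \eqref{eq:hnn0} misses it.\qed

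\section{Proof of the Estimation Error Bound (Thm.~\ref{t:noise})}
Let $\psi^{a}$ denote the atom $\psi$ placed in input channel $a$. By (G1) and a union bound, $\|U\psi^a\|_2\lesssim\sqrt{\kappa T}$ for all $\psi$ and $a$. Conditionally on the inputs, a second union bound gives $|\langle\xi,U\psi^a\rangle|\lesssim\kappa\sigma\sqrt T$. Each event fails with probability at most $e^{-2\kappa}$. We work on these two events and on that of Lemma~\ref{l:null}.

Split the expansion of Lemma~\ref{l:fourier}(iii) at $w=D$. For all $x\in\cX$ and large $C_0$,
\[
 \frac{|\langle\xi,Ux\rangle|}T\le C\kappa\sigma\sqrt{\frac pT}\Big(\sqrt D\,\|x\|_2+\frac{\|\cH(x)\|_*}{\sqrt D}\Big)\le\frac\lambda2\big(D\|x\|_2+\|\cH(x)\|_*\big).
\]
Now let $x=\hat h-h$. By \eqref{eq:nsp}, with \eqref{eq:crude} or Lemma~\ref{l:delay} for $\ell=1$,
\[
 \|\cH(\hat h)\|_*-\|\cH(h)\|_*\ge\|\cH(x)\|_*-CD\|x\|_2 .
\]
Compare the objective values at $\hat h$ and $h$, and use $\langle e,Ux\rangle\le\frac14\|Ux\|_2^2+\sigma^2$. This gives
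\[
 \frac{\|Ux\|_2^2}{4T}+\frac\lambda2\|\cH(x)\|_*\le C\lambda D\|x\|_2+\frac{\sigma^2}T .
\]
We must show that $\|x\|_2\lesssim\lambda D$, so assume $\|x\|_2\ge\lambda D$. Then $\sigma^2/T\le\lambda D\|x\|_2$. It follows that $\|\cH(x)\|_*\lesssim D\|x\|_2$ and $\|Ux\|_2^2/T\lesssim\lambda D\|x\|_2$. The hypothesis on $T$ makes $\epsilon D$ in \eqref{eq:re} a small constant. Therefore $\|x\|_2^2\lesssim\|Ux\|_2^2/T\lesssim\lambda D\|x\|_2$.\qed

\section{Proof of Multiscale Recovery (Thm.~\ref{t:multi})}
Part (b) needs a substitute for Lemma~\ref{l:delay} on windows shorter than the memory of the system. Let $V_w$ be the space of initial segments $(f_0,\dots,f_{w-1})$ of solutions of the recurrence with characteristic roots $\mu_1,\dots,\mu_R$. For a scalar system it contains the rows and columns of $\cH_w(h)$ and $\cH'_w(h)$. The next lemma says that only a small part of $V_w$ is visible in any one band.

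\begin{lemma}\label{l:local}
Let $\ell\le L$, let $I$ be an arc of length $1/\ell$, and put $k_0=\kappa^2(1+R_L/\ell)$. Then $V_w$ has a subspace of codimension $O(k_0)$ on which $|f(z)|\le\|f\|_2/n$ for all $z\in I$.
\end{lemma}
\begin{proof}
If $\ell<16$, the zero subspace will do. Otherwise, rotate the poles so that $I$ is centered at $1$. Call a pole \emph{far} if $|1-\mu_i|>16/\ell$. At most $16R_L/\ell$ poles are not far. We may therefore restrict to those $f$ that satisfy the recurrence with only the far roots.

\emph{An annihilating filter that is not too small on $I$.} Counting poles in dyadic shells around $1$ gives
\[
 S:=\sum_{\rm far}\frac{|\mu_i|}{|1-\mu_i|}\lesssim\kappa R_L ,
\]
and each term is at most $\ell/8$. Put $q(z)=\prod_{\rm far}(1-\mu_iz)/(1-\mu_i)$. Then $|q(e^{\mathrm i\theta})|\le e^{S|\theta|}$, and $|q|\ge e^{-2\pi S/\ell}$ on $I$. Define
\[
 \chi(z)=q(z)\prod_{k}\Big(\frac{1+z^k}2\Big)^{m_k},\qquad m_k=\lceil10S/k\rceil,
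\]
where $k$ runs over the powers of two with $1\le k\le\ell/2$.

If $2\pi/\ell\le|\theta|\le\pi$, then one such $k$ has $\pi/2<k|\theta|\le\pi$. Its factor has modulus at most $2^{-m_k/2}\le e^{-S|\theta|}$. Hence $\|\chi\|_\infty\le e^{2\pi S/\ell}$. On $I$, the inequality $\cos t\ge e^{-t^2}$ for $|t|\le\pi/4$ gives $|\chi|\ge e^{-C(1+S/\ell)}$. Thus
\[
 \|\chi\|_\infty\big/\min_I|\chi|\le e^{Ck_0},\qquad \deg\chi\le b:=R+\sum_kkm_k\lesssim\ell k_0 .
\]

\emph{Removing the boundary terms.} By the recurrence, the coefficients of $\chi f$ vanish at all indices $b\le k<w$. So $\chi f=g_1+z^wg_2$, where $g_1,g_2$ are polynomials of degree less than $b$. They depend linearly on $f$, and $\|g_1\|_2,\|g_2\|_2\le\|\chi\|_\infty\|f\|_2$. On the disc $|z-1|\le2\pi/\ell$, both are bounded by $\sqrt b\,e^{2\pi b/\ell}\|\chi\|_\infty\|f\|_2$.

Impose the $2k_1$ linear conditions that $g_1$ and $g_2$ vanish to order $k_1$ at $z=1$. On $I$, the Schwarz lemma improves the last bound by a factor $2^{-k_1}$. Dividing by $\chi$ gives $|f|\le2^{-k_1}e^{Ck_0}\|f\|_2$ on $I$. Take $k_1$ to be a sufficiently large multiple of $\lceil k_0\rceil$.
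\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:multi}]
Work on the event of Lemma~\ref{l:null}, and let $x\in\cX$ be nonzero with $Ux=0$. Apply \eqref{eq:nsp} to each term of \eqref{eq:M}. This gives
\[
 \cM(h+x)\ge\cM(h)+\cM(x)-2\Pi .
\]
Here $\Pi$ is the sum of $w^{-1/2}(\|PX\|_*+\|XQ\|_*)$ over $X=\cH_w(x),\cH'_w(x)$, and $P,Q$ belong to the corresponding submatrix of $\cH(h)$. It suffices to show that $\Pi<\cM(x)/2$.

(a) Each projection has rank at most $R$. Cauchy--Schwarz and the last identity of Lemma~\ref{l:fourier} give $\Pi\lesssim\sqrt{R\kappa}\,\|x\|_2$. By \eqref{eq:null2}, $\|x\|_2\lesssim\kappa\sqrt{p/N}\,\cM(x)$. So $N\ge C\kappa^3pR$ suffices.

(b) The hypothesis gives $w_0\ge L$, so $\ell=\lceil L/2\rceil$ in Lemma~\ref{l:null}. Let $F$ be a subspace of $V_w$ with orthonormal basis $(f_a)$ and projection $P_F$. The entries of the row vector $f_a^*\cH_w(1_Ix)$ are Fourier coefficients of $\bar f_a1_Ix$. Hence
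\[
 \|P_F\cH_w(1_Ix)\|_*\le\sqrt{\dim F}\ \sup_{z\in I}\Big(\sum_a|f_a(z)|^2\Big)^{1/2}\|x\|_I .
\]
Split $V_w$ into the subspace of Lemma~\ref{l:local} and its orthogonal complement. For the former, the supremum is at most $1/n$ and the dimension is at most $n$. For the latter, the supremum is at most $\sqrt w$ and the dimension is $O(k_0)$. Summing over $I=I_j$ gives
\[
 \|P\cH_w(x)\|_*\lesssim\sqrt{wk_0\ell}\,\|x\|_{(\ell)}\le\kappa\sqrt{w(L+R_L)}\,\|x\|_{(\ell)} .
\]
The same bound holds for $Q$ by symmetry. It holds for $\cH'_w$ because a shift does not change $|x(z)|$. Summing over the scales and using \eqref{eq:nullband},
\[
 \Pi\lesssim\kappa^2\sqrt{L+R_L}\,\|x\|_{(\ell)}\lesssim\kappa^4\sqrt{(L+R_L)/T}\,\cM(x).
\]
So $T\ge C\kappa^8(L+R_L)$ suffices.
\end{proof}

\end{document}
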